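# Sequential designs based on the Vorob'ev deviation can be inconsistent for level sets of Matérn Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract** The Vorob'ev criterion chooses evaluations of a costly function so as to reduce the expected error on one of its level sets. We show that it can fail under a correctly specified Matérn model with noiseless evaluations. The criterion is minimized over the whole domain, past points included; these may be excluded when the regularity is below one. In dimension $d\ge3$, for a centred process and any initial design not contained in a hyperplane, the strategy is inconsistent at all high enough thresholds. Given that a fixed unobserved interior point is in the level set, the probability of ever sampling the set tends to zero as the threshold $T$ grows. For $d\le2$ the same limit holds over $e^{o(T^2)}$ evaluations. For suitable prior means, exact minimization of the expected future deviation is also inconsistent, in every dimension. For centred processes, a reweighted criterion is consistent and reaches any relative accuracy at a cost polynomial in $T$.

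## 1 Introduction

In reliability analysis, the inputs at which a simulator exceeds a threshold $T$ often form a small set, which has to be located from few runs. When the simulator is modelled by a Gaussian process (GP), this level set becomes a random set $\Gamma$. Chevalier, Ginsbourger, Bect and Molchanov [6] proposed to estimate it by its conditional Vorob'ev expectation, and to measure the remaining uncertainty by the Vorob'ev deviation. They proved consistency of a slightly modified estimator for deterministic space-filling designs. They also asked for an extension to adaptive designs, and for sampling criteria aimed at the set itself.

The natural criterion is the expected Vorob'ev deviation after the next evaluation. Keeping the Vorob'ev threshold at its current value gives a closed form [5, Section 4.2], [2, Proposition 2], known as the *Vorob'ev criterion* and available in the KrigInv package [7]. It belongs to the family of Stepwise Uncertainty Reduction (SUR) strategies [4]. Bect, Bachoc and Ginsbourger [3] proved consistency of the SUR strategies based on the integrated Bernoulli variance and on the variance of the volume of $\Gamma$, and Stange and Ginsbourger [11] treated vector-valued processes. These proofs need an uncertainty measure that no evaluation can increase on average, and they do not cover the Vorob'ev deviation. Duhamel et al. [8] observed a lack of robustness of the Vorob'ev criterion in numerical experiments. We know of no earlier proof or disproof of its consistency.

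We show that consistency fails, and that failure is typical for rare level sets. The reason is the following. Before $\Gamma$ has been found, its Vorob'ev expectation is a very small cap around the maximum of the coverage function. An informative evaluation moves this maximum up or down. The volume of the cap grows like its height to the power $d/2$, which is strictly convex for $d\geq3$. At a fixed Vorob'ev threshold, information therefore increases the expected volume of false positives, and the criterion avoids it. As in [3], evaluating a point again is allowed, so avoiding information is always possible.

Section 2 defines the criteria. Section 3 proves the main result, for centred Matérn processes and high thresholds. Section 4 shows that, for suitable prior means, updating the Vorob'ev threshold inside the criterion does not restore consistency. Section 5 gives a consistent criterion.

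## 2 The Vorob'ev deviation as a sampling criterion

### 2.1 Conditional Vorob'ev expectation and deviation

Let $D=[0,1]^d$ with Lebesgue measure $\mu$. Let $\xi$ be a GP with isotropic Matérn covariance $k(x-x')$ of regularity $\nu>0$, with $k(0)=1$. Its mean is known, and is zero except in Section 4. We put $\Gamma=\{w\in D:\xi(w)\ge T\}$ and write $\Psi$ for the standard normal tail function.

A design consists of a finite, non-empty, deterministic set $X_0\subset D$ and of points $x_1,x_2,\dots$ of $D$. We set $X_n=X_0\cup\{x_1,\dots,x_n\}$. The $\sigma$-field $\mathscr A_n$ is generated by the evaluations on $X_n$, and $x_{n+1}$ is $\mathscr A_n$-measurable. We write $\mathbb E_n$ for expectation given $\mathscr A_n$, and $\mathbb E_{n,x}$ when in addition $x_{n+1}=x$. The Kriging mean and standard deviation are $m_n$ and $s_n$.

We use some standard facts on Matérn kernels (see [1, 12]). Away from the origin, $k$ is analytic, its radial derivative is negative, and all its derivatives decay exponentially. Its reproducing kernel Hilbert space $\mathcal H$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm $\|\cdot\|$. Put $k_w=k(\cdot-w)$ and let $\Pi_n$ be the orthogonal projection on the span of $\{k_x:x\in X_n\}$. Then
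$$s_n(w)=\|(1-\Pi_n)k_w\|=\sup\{f(w):\|f\|\le1,\ f|_{X_n}=0\}.$$
Fix $\beta$ with $(\nu\wedge1)/2<\beta<\nu\wedge1$. The paths of $\xi$ are $\beta$-Hölder, and
$$\|k_w-k_{w'}\|\le C|w-w'|^\beta,\qquad s_n(w)\ge c\,\mathrm{dist}(w,X_n)^\nu\qquad(w,w'\in D).\tag{1}$$
The second bound follows by taking a rescaled bump function for $f$.

For $x\notin X_n$, define the *innovation* $g=(1-\Pi_n)k_x/s_n(x)$ and the conditional correlation $\rho=g/s_n$. Evaluating at $x$ gives
$$m_{n+1}=m_n+gZ,\qquad s_{n+1}^2=s_n^2-g^2=s_n^2(1-\rho^2),\tag{2}$$
where $Z$ is standard normal given $\mathscr A_n$. Successive innovations are orthonormal in $\mathcal H$.

The coverage function is $p_n=\Psi(z_n)$, where $z_n=(T-m_n)/s_n$, and the expected volume is $v_n=\int p_n\,d\mu$. The *Vorob'ev threshold* $\alpha_n$ satisfies $\mu(p_n>\alpha_n)\le v_n\le\mu(p_n\ge\alpha_n)$. The *Vorob'ev expectation* $Q_n$ is a set of volume $v_n$ lying between $\{p_n>\alpha_n\}$ and $\{p_n\ge\alpha_n\}$. The *Vorob'ev deviation* is $V_n=\mathbb E_n\mu(Q_n\Delta\Gamma)$.

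In the centred case we may take $Q_n=\{p_n\ge\alpha_n\}$. Indeed, off $X_n$ the function $p_n$ is analytic with values in $(0,1)$, and it almost surely tends to $0$ or $1$ at each point of $X_n$. Hence $\mu(p_n=\alpha_n)=0$.

The next property is the Lagrangian form of the minimizing property of the Vorob'ev expectation [9, Chapter 2]. Put
$$h_\alpha(p)=\min\{\alpha(1-p),(1-\alpha)p\},\qquad H_n(\alpha)=\int h_\alpha(p_n)\,d\mu,\qquad U_n=\int\min(p_n,1-p_n)\,d\mu.$$

**Property 1.** *We have $V_n=2\,\mathbb E_n\mu(\Gamma\setminus Q_n)\le2v_n$, and*
$$V_n=2H_n(\alpha_n)=2\max_{0\le\alpha\le1}H_n(\alpha),\qquad U_n\le V_n\le2U_n.$$

*Proof.* Since $\mu(Q_n)=v_n$, both $\mu(Q_n\setminus\Gamma)$ and $\mu(\Gamma\setminus Q_n)$ have conditional mean $V_n/2$. So for every $\alpha$,
$$V_n/2=\int_{Q_n}\alpha(1-p_n)\,d\mu+\int_{D\setminus Q_n}(1-\alpha)p_n\,d\mu\ge H_n(\alpha),$$
with equality at $\alpha_n$. Finally, $2H_n(1/2)=U_n$ and $H_n(\alpha)\le U_n$. ∎

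### 2.2 Three sampling criteria

We study the Vorob'ev criterion, its exact version and a weighted version:
$$J_n(x)=\mathbb E_{n,x}\,\mu(\{p_{n+1}\ge\alpha_n\}\,\Delta\,\Gamma),\qquad J_n^{\rm ex}(x)=\mathbb E_{n,x}V_{n+1},\qquad J_n^{\rm w}(x)=2\,\mathbb E_{n,x}H_{n+1}(\alpha_n).$$
Our negative results need much less than exact minimization.

**Definition 1 (descent design).** Let $\varepsilon_n\ge0$ be deterministic tolerances. A design is a *descent design* for $J$ if $J_n(x_{n+1})\le(1+\varepsilon_n)V_n$ almost surely for all $n\ge0$. Descent designs for $J^{\rm ex}$ are defined in the same way.

**Property 2.** *Consider $J^{\rm ex}$, or $J$ in the centred case. A design that minimizes the criterion over $D$, up to factors $1+\varepsilon_n$, is a descent design. If $\nu<1$, this also holds for minimization over $D\setminus X_n$.*

*Proof.* The criterion equals $V_n$ on $X_n$, which gives the first claim. Let $\nu<1$, $w\notin X_n$ and $x\to x'\in X_n$. The function $(1-\Pi_n)k_w$ vanishes at $x'$ and is Hölder of every order below $2\nu\wedge1$, hence of some order above $\nu$. By (1), $g(w)=((1-\Pi_n)k_w)(x)/s_n(x)\to0$. Thus $p_{n+1}(w)\to p_n(w)$ in probability. The criterion then tends to $V_n$ by dominated convergence. For $J$ this uses $\mu(p_n=\alpha_n)=0$, and for $J^{\rm ex}$ it uses $|V_{n+1}-V_n|\le2\int|p_{n+1}-p_n|\,d\mu$. ∎

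## 3 The Vorob'ev criterion for high level sets of a GP

### 3.1 Inconsistency result

**Theorem 1.** *Let $\xi$ be centred, let $X_0$ contain $d+1$ affinely independent points, and fix summable tolerances $\varepsilon_n$. For each $T$, take any descent design for $J$. Let $N_T=\infty$ if $d\ge3$. If $d\le2$, let $N_T$ be any positive integers with $\log N_T=o(T^2)$. Then, as $T\to\infty$:*

**(i)** *for every interior point $y$ of $D$ not in $X_0$,*
$$\mathbb P(x_n\in\Gamma\text{ for some }n\le N_T\mid y\in\Gamma)\to0;$$

**(ii)** *the relative error satisfies*
$$\inf_{n\le N_T}\frac{\mathbb E\,\mu(Q_n\Delta\Gamma)}{\mathbb E\,\mu(\Gamma)}\to2.$$

*In particular, for $d\ge3$ and every large enough fixed $T$, $\mu(Q_n\Delta\Gamma)$ does not tend to zero in mean or in probability.*

By Property 1, the value 2 is the worst possible. It is twice the relative error of the empty set.

We fix $y$ for the rest of the proof. Positive constants $c,C$, and those implicit in $O$ and $\asymp$, may depend on $k$, $d$, $X_0$ and $y$. They do not depend on $T$, $n$ or the sequential design, and $T$ is always taken large enough.

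### 3.2 The Vorob'ev expectation near a high excursion

Put $\bar s=s_0(y)/2$ and
$$\tau=\inf\{n:s_n(y)<\bar s\}.$$
Since $s_n$ is $\mathscr A_{n-1}$-measurable, $\tau-1$ is a stopping time. Choose $b>0$ such that $B(y,2b)\subset D$ and $\|k_x-k_y\|\le\bar s/5$ on this ball. Put $B=B(y,b)$. For $n<\tau$, the set $X_n$ avoids $B(y,2b)$, and $s_n\ge4\bar s/5$ on that ball.

Let $\mathcal H_y$ be the closed span of $\{k_x:x\notin B(y,2b)\}$. Take a smooth $\chi$ supported in $B(y,2b)$ and equal to 1 on $B(y,3b/2)$. Then $\chi k_w\perp\mathcal H_y$, so
$$f(w)=\langle f,(1-\chi)k_w\rangle\qquad(f\in\mathcal H_y).$$
The map $w\mapsto(1-\chi)k_w\in\mathcal H$ is smooth on a neighbourhood of the closure of $B$. It follows that for $n<\tau$, the maps $w\mapsto\Pi_nk_w$ and $s_n$ have uniformly bounded derivatives of each order on $B$.

Fix an integer $j>3+d/2$ and put
$$\|f\|_*^2=\|f\|_{H^j(B)}^2+\|f\|_{L^2(D)}^2,$$
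so that $\|f\|_{C^3(B)}\le C\|f\|_*$. Apply Bessel's inequality to $k_w$ and to the $w$-derivatives of $(1-\chi)k_w$, and integrate in $w$. This gives
$$\sum_i\|g_i\|_*^2\le C_0\quad\text{for every orthonormal family }(g_i)\text{ in }\mathcal H_y.\tag{3}$$

We now use the familiar fact that a GP with a high value at $y$ resembles a multiple of $k_y$. Let $d\mathbb P^y=e^{T\xi(y)-T^2/2}d\mathbb P$. Under $\mathbb P^y$, the process $\xi^\circ=\xi-Tk_y$ is centred with covariance $k$, and
$$m_n=T\,\Pi_nk_y+m_n^\circ,\qquad m_n^\circ=\mathbb E^y(\xi^\circ\mid\mathscr A_n).$$
By (2) and (3), $m^\circ_{n\wedge(\tau-1)}$ is a $\mathbb P^y$-martingale with $\mathbb E^y\|m^\circ_{n\wedge(\tau-1)}\|_*^2\le C_0$. Also, $\sup_D|m_n^\circ|\le\mathbb E^y(\sup_D|\xi^\circ|\mid\mathscr A_n)$. By Doob's inequality, the event
$$\Omega=\Big\{\|m_n^\circ\|_*+\sup_D|m_n^\circ|\le T^{3/4}\text{ for all }n<\tau\Big\}$$
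satisfies $\mathbb P^y(\Omega^c)=O(T^{-3/2})$. Therefore
$$\mathbb P(\Omega^c\mid y\in\Gamma)\le\frac{e^{-T^2/2}}{\Psi(T)}\,\mathbb P^y(\Omega^c)=O(T^{-1/2}).\tag{4}$$

Until the end of Section 3.3 we work on $\Omega$, at a time $n<\tau$, and drop the index $n$. Write $\alpha=\Psi(u)$, so that $Q=\{z\le u\}$.

**Lemma 1.** *We have $T-m\ge cT$ on $D$. On a fixed ball $B'\subset B$ centred at $y$,*
$$cT\,\mathrm{Id}\le\nabla^2z\le CT\,\mathrm{Id},\qquad|\nabla^3z|\le CT.\tag{5}$$
*The minimum $z_*$ of $z$ over $D$ is attained at a point $w_*=y+O(T^{-1/8})$, and $z_*=Ts(y)+O(T^{3/4})$. Moreover $z(w)-z_*\ge cT|w-w_*|^2$ on $D$. With $\delta=u-z_*$ and $r=\sqrt{\delta/T}$,*
$$cT^{-d-1}e^{-z_*^2/2}\le v\le e^{-z_*^2/2},\qquad r^d\asymp v,\qquad\delta\le e^{-cT^2}.\tag{6}$$

*Proof.* Define $A$ by $2A(w)=(s(w)-s(y))^2+\|\Pi(k_w-k_y)\|^2$. Expanding the squares gives
$$1-(\Pi k_y)(w)=s(y)s(w)+A(w)\ge\bar s^2/2.$$
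Hence $T-m\ge cT$, and
$$z=Ts(y)+(TA-m^\circ)/s.\tag{7}$$

The map $w\mapsto(k(w-x))_{x\in X_0}$ is injective and has an injective differential at $y$, by the assumption on $X_0$. Each coordinate of its increment between $y$ and $w$ is at most $\|\Pi(k_w-k_y)\|$ in modulus. Also, $|s(w)-s(y)|\le\|(1-\Pi)(k_w-k_y)\|$. Thus
$$c|w-y|^2\le A(w)\le\|k_w-k_y\|^2/2\qquad(w\in D).\tag{8}$$

The function $A/s$ vanishes at $y$, is at least $c|w-y|^2$, and has bounded derivatives on $B$. Its Hessian is therefore uniformly positive on a fixed ball $B'$. Since $\|m^\circ/s\|_{C^3(B)}=O(T^{3/4})$, we obtain (5).

As $s\le1$, (7) and (8) give $z(w)\ge z(y)+cT|w-y|^2$ when $|w-y|\ge CT^{-1/8}$. Together with (5), this proves the claims on $w_*$ and $z_*$, and shows that
$$\mu(z\le z_*+\ell)\asymp(\ell/T)^{d/2}\qquad(0<\ell\le1).\tag{9}$$
Finally, $\Psi(z)\ge c\Psi(z_*)$ where $z\le z_*+1/T$, which gives the bounds on $v$. The rest of (6) follows from (9) and $\mu(z\le u)=v$. ∎

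### 3.3 The cost of an informative evaluation

The next result says that an evaluation can inform on $\xi(y)$ in only two ways. It can use up part of the finite sum (3), or it can raise the criterion. For $d\le2$, exponentially weak evaluations escape this alternative.

**Proposition 1.** *Fix $\eta>0$. There is $c>0$, depending also on $\eta$, such that the following holds for large $T$. For every $x\in D\setminus X_n$, with innovation $g$, either*
$$g\in\mathcal H_y\quad\text{and}\quad|g(y)|\le\eta\|g\|_*,\tag{10}$$
*or*
$$J(x)/V\ge1+e^{cT^2}g(y)^2-2\cdot\mathbb 1_{d\le2}.\tag{11}$$

*Proof.* Constants may now depend on $\eta$. Probabilities and expectations refer to the variable $Z$ in (2). Let $p'$ be the updated coverage function and $Q'=\{p'\ge\alpha\}$. Where $\rho\ne0$, (2) gives
$$\mathbb P(w\in Q')=\Psi(\zeta(w)),\qquad\zeta=\frac{z-u\sqrt{1-\rho^2}}{|\rho|}.$$
Put $R=\mathbb E\mu(Q')/v$. Since $J(x)\ge\mathbb E\mu(Q')-v$ and $V\le2v$,
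$$J(x)/V\ge1+R/4\quad\text{whenever }R\ge6.\tag{12}$$

*Case 1: $|\rho(y)|\ge1/2$.* This includes every $x\in B(y,2b)$, because for such $x$ we have $s(y)\sqrt{1-\rho(y)^2}\le\bar s/5$.

Let $\theta(w)=\arccos|\rho(w)|$ be the angle between the lines spanned by $g$ and $(1-\Pi)k_w$. Take $w_1$ at distance $t\le b/2$ from $y$. For the design $X_n\cup\{y\}$, the Kriging standard deviation at $w_1$ is at least $ct^{\nu\wedge1}$. For $\nu\le1$ this is (1); otherwise use the test function $\chi(w)\,(w-y)\cdot(w_1-y)/t$. So the lines spanned by $(1-\Pi)k_y$ and $(1-\Pi)k_{w_1}$ make an angle of at least $2\theta_0:=ct^{\nu\wedge1}$.

By (1), (7) and (8), $z/u\le1+Ct^{2\beta}+o(1)$ on the segment $[y,w_1]$. Since $2\beta>\nu\wedge1$, we can fix $t$ so that $\theta_0\le1/4$ and, for large $T$, $z/u\le1+\theta_0/4$ on the segment.

The triangle inequality for angles gives $\max\{\theta(y),\theta(w_1)\}\ge\theta_0$, while $\theta(y)\le\pi/3$. Hence $\theta\in[\theta_0,\pi/3]$ at some point of the segment. At that point $\sin\theta+\cos\theta\ge1+\theta_0/2$, so
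$$\frac\zeta u=\frac{z/u-\sin\theta}{\cos\theta}\le1-\frac{\theta_0}4.$$
The functions $\rho$ and $z/u$ are uniformly Hölder on $B$. Thus $\zeta\le(1-\theta_0/8)u$ on a ball of fixed radius. By (6), $R\ge e^{cT^2}$, and (11) follows from (12) and $|g(y)|\le1$.

In the remaining cases $|\rho(y)|<1/2$, so $g\in\mathcal H_y$. Suppose that (10) fails. As $Z$ is symmetric, we may assume $g(y)>0$. Then
$$\|\rho\|_{C^1(B)}+\|g\|_{L^2(D)}\le C\rho(y).$$
Put $\rho_*=\rho(w_*)$ and $\lambda=\rho_*/\delta$. For a small fixed $t_0$ and large $T$, the ball $B_*=B(w_*,t_0)$ lies in $B'$ and contains $y$ and $Q$. On this ball,
$$0.9\le\rho/\rho_*\le1.1,\qquad\rho\le0.62,\qquad|\nabla\rho|\le C\rho_*.$$
In particular $g(y)\le1.1\rho_*$.

*Case 2: $\lambda\ge K$, for a large constant $K$.* By (9), the set $\{z\le z_*+\rho_*\}\subset B_*$ has volume at least $c(\rho_*/T)^{d/2}\ge cv\lambda^{1/2}$. On this set, $\zeta\le(z-u)/\rho+u\rho\le2+u\rho$.

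If $\rho_*>1/T$, then $vR\ge cT^{-d}\Psi(2+0.62u)$, so $R\ge e^{cT^2}$. If $\rho_*\le1/T$, then $\zeta$ is bounded above on this set, so $R\ge c_1\lambda^{1/2}\ge c_1\delta^{-1/2}\rho_*^2$. We fix $K\geq1$ with $c_1K^{1/2}\ge6$. In both situations, (6) and (12) give (11).

*Case 3: $\lambda<K$.* Here $g(y)\le C\delta$. If $d\le2$, the right side of (11) is nonpositive for small $c$, and there is nothing to prove. Let $d\ge3$. Since $V\le2v$ and $\delta\le e^{-cT^2}$, it suffices to show that
$$J(x)-V\ge cv\lambda^2.\tag{13}$$
Because $\mathbb Ep'=p$, we have $J(x)-V=\int I\,d\mu$, where
$$I=\mathbb E[(1-2p')\mathbb 1_{Q'}]-(1-2p)\mathbb 1_Q.$$

Outside $B_*$ the second term vanishes. Using $\Psi(z/|\rho|)\le e^{-z^2/(2\rho^2)}\le\rho^2e^{-z^2/2}$, which holds for $z\ge\sqrt2$, we get
$$-I\le\mathbb P(p'\ge1/2)\le\rho^2e^{-z^2/2}=\frac{g^2z^2e^{-z^2/2}}{(T-m)^2}\le Cg^2e^{-z_*^2/2}.$$
By (6),
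$$\int_{D\setminus B_*}I\,d\mu\ge-CT^{d+1}\delta^2\,v\lambda^2.\tag{14}$$

On $B_*$ we rewrite the integrand as
$$I=(1-2\alpha)(\Psi(\zeta)-\mathbb 1_Q)-2\,\mathbb E\big[|p'-\alpha|\,\mathbb 1_{Q'\Delta Q}\big].$$
Use polar coordinates $w=w_*+t\omega$. On each ray, $z=u$ at a single radius $t_\omega\asymp r$. Let $\rho_\omega$ be the value of $\rho$ there, and put $a=(z-u)/\rho_\omega$.

Since $\partial_tz\asymp Tt$, we have $|z-u|\ge cTr|t-t_\omega|$. This means $|t-t_\omega|\le C\lambda r|a|$, and so $|\rho_\omega/\rho-1|\le C\lambda r|a|$. Moreover $0\le\zeta-a\rho_\omega/\rho\le u\rho\le CT\delta\lambda$. Therefore
$$|\zeta-a|\le C\lambda(ra^2+T\delta).$$
Since $\rho_\omega/\rho\ge0.8$, we also have $\zeta\ge0.8a$ when $a>0$, and $\zeta\le0.8a+1$ when $a\le0$. Gaussian decay then yields
$$|\Psi(\zeta)-\Psi(a)|\le C\lambda(r+T\delta)e^{-|a|},\qquad\mathbb P(w\in Q'\Delta Q)\le Ce^{-2|a|}.$$

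On the event $\{w\in Q'\Delta Q\}$ we have $|p'-\alpha|\le|p'-p|$. Also $\operatorname{Var}p'\le\rho^2$, because the maximal correlation of a Gaussian pair is the modulus of its correlation. The Cauchy–Schwarz inequality now gives
$$I\ge(1-2\alpha)(\Psi(a)-\mathbb 1_Q)-C\lambda(r+T\delta)e^{-|a|}\quad\text{on }B_*.\tag{15}$$

To integrate (15), define
$$F_\omega(\ell)=\int_0^{t_0}\mathbb 1\{z(w_*+t\omega)\le z_*+\ell\}\,t^{d-1}dt.$$
This function vanishes for $\ell\le0$ and equals $t_0^d/d$ beyond some $\ell_\omega\asymp T$. In between, with $\ell=z-z_*\asymp Tt^2$,
$$F_\omega'=\frac{t^{d-1}}{\partial_tz}\asymp\frac v\delta\Big(\frac\ell\delta\Big)^{d/2-1},\qquad F_\omega''=\frac{t^{d-2}\big((d-1)\partial_tz-t\,\partial_t^2z\big)}{(\partial_tz)^3}.$$
The first formula and $\lambda<K$ imply
$$\int_{B_*}e^{-|a|}d\mu\le Cv\lambda.\tag{16}$$

By (5), $t\,\partial_t^2z\le\frac32\partial_tz$, provided $t_0$ was chosen small enough. As $d\ge3$, it follows that $F_\omega$ is convex on $(-\infty,\ell_\omega]$, and that $F_\omega''\ge cv/\delta^2$ on $[\delta/2,3\delta/2]$.

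Consider $F_\omega(\delta+h)+F_\omega(\delta-h)-2F_\omega(\delta)$. It is nonnegative for every $h$: by convexity if $\delta+|h|\le\ell_\omega$, and because $t_0^d/d\ge2F_\omega(\delta)$ otherwise. It is at least $cvh^2/\delta^2$ for $|h|\le\delta/2$. Taking $h=\rho_\omega Z$ and keeping only the event $|Z|\le1/(3K)$, we find
$$\int_{B_*}(\Psi(a)-\mathbb 1_Q)\,d\mu=\int_{S^{d-1}}\big[\mathbb EF_\omega(\delta+\rho_\omega Z)-F_\omega(\delta)\big]\,d\omega\ge cv\lambda^2.\tag{17}$$
Since $\alpha$, $r$ and $\delta$ are all at most $e^{-cT^2}$, (14)–(17) prove (13). ∎

### 3.4 Proof of Theorem 1

Choose $\eta$ with $\eta^2C_0=\bar s^2$. Suppose that $\Omega$ occurs and that $\tau$ is finite and at most $N_T$. Proposition 1 applies to each of the first $\tau$ steps that adds a new point, and the other steps leave $s_n$ unchanged.

We sum $g(y)^2$ over these steps. For those satisfying (10) we use (3). For those satisfying (11) we use the descent condition. By (2),
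$$3\bar s^2<s_0(y)^2-s_\tau(y)^2\le\eta^2C_0+e^{-cT^2}\sum_{n<N_T}(\varepsilon_n+2\cdot\mathbb 1_{d\le2})=\bar s^2+o(1).$$
This is impossible for large $T$. So, almost surely on $\Omega$, Lemma 1 holds at every finite $n\le N_T$. In particular $\xi(x_n)=m_n(x_n)<T$, and (4) proves (i).

Lemma 1 also gives $p_n(y)\le1/T$ at these times. Hence, for almost every $y\in D$,
$$\sup_{n\le N_T}\mathbb P(p_n(y)>1/T\mid y\in\Gamma)\to0.$$
Since $\mathbb E\mu(Q_n)=\mathbb E\mu(\Gamma)=\Psi(T)$,
$$\mathbb E\mu(Q_n\cap\Gamma)=\mathbb E\int_{Q_n}p_n\,d\mu\le\Psi(T)\Big(\frac1T+\int_D\mathbb P(p_n(y)>1/T\mid y\in\Gamma)\,dy\Big).$$
By dominated convergence this is $o(\Psi(T))$, uniformly in $n\le N_T$. Property 1 gives $\mathbb EV_n=2\Psi(T)-2\,\mathbb E\mu(Q_n\cap\Gamma)$, which proves (ii). The last assertion follows because $\mu(Q_n\Delta\Gamma)\le1$. ∎

## 4 Inconsistency with an updated Vorob'ev threshold

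The preceding proof uses the fact that $\alpha_n$ is frozen in $J_n$. The exact criterion has a different defect. Suppose that the uncertainty comes from a possible component of $\Gamma$ and a possible hole in $\Gamma$, of expected volumes $a^1$ and $a^2$. The deviation is then close to $2\max(a^1,a^2)$. If $a^1=a^2$, examining only one of the two cannot reduce this maximum.

**Theorem 2.** *Let $d$, $\nu$, $T$ and $X_0$ be arbitrary, and let $0<\varepsilon<1$. There exist a smooth prior mean, a number $\varepsilon_*>0$ and an event $E\in\mathscr A_0$ of positive probability with the following property. Every descent design for $J^{\rm ex}$ with $\sum_n\varepsilon_n\le\varepsilon_*$ satisfies*
$$\mathbb E_0\,\mu(Q_n\Delta\Gamma)\ge(1-\varepsilon)V_0>0\quad\text{on }E,\text{ for all }n.$$

*Proof.* The local notation of Section 3 is no longer in use. Let $u$ be a large parameter. Constants do not depend on $u$, on the design or on the stopping times below. We call a quantity *negligible* if it is $O(e^{-(1/2+c)u^2})$ for some $c>0$.

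*Step 1: the prior mean.* The residual $\tilde\xi=\xi-m_0$ is independent of $\mathscr A_0$, and its law does not depend on the prior mean. Choose distinct interior points $y_1,y_2\notin X_0$ at which it is positively correlated. Put
$$\iota_1=1,\qquad\iota_2=-1,\qquad W_i=\iota_i\tilde\xi(y_i)/s_0(y_i),\qquad G=W_1-W_2.$$
Then $\operatorname{Var}G\ge2\ge\operatorname{Var}(W_1+W_2)$. Let $\Lambda$ be the $\beta$-Hölder constant of $\tilde\xi$ on $D$. By Fernique's theorem, $\mathbb E\exp(\Lambda^2/C_1^2)<\infty$ for some $C_1$. So the event $L=\{\Lambda>C_1u\}$ has probability $O(e^{-u^2})$.

On closed balls $B_i=B(y_i,r_i)$ with $r_i\le u^{-2/\beta}$, define the prior mean $f$ by
$$\iota_i(f(w)-T)=-u\,s_0(y_i)\big(1+|w-y_i|^2/r_i^2\big).$$
For $w\in B_i$ let $q_n(w)=\mathbb P_n(\iota_i(\xi(w)-T)\ge0)$. Then $a_n^i=\int_{B_i}q_n\,d\mu$ and $S_n=a_n^1+a_n^2$ are martingales.

Off $L$, the oscillation of $\tilde\xi$ on $B_i$ is $O(1/u)$. Hence, if $\sup_D|m_0-f|\le e^{-u^2}$,
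$$q_n\le\pi_n^i+\mathbb P_n(L)\ \text{ on }B_i,\qquad\text{where }\pi_n^i=\mathbb P_n(W_i\ge\bar u),\quad\bar u=u-1.\tag{18}$$
For the same reason, $q_0\ge\Psi(u+2)-\mathbb P(L)$ within distance $r_i/\sqrt u$ of $y_i$.

Suppose first that the initial observations agree with $f$, so that $m_0=f$. For $r_1=r_2=u^{-2/\beta}$, both $a_0^i$ are $e^{-u^2/2+O(u)}$. Shrink one radius until $a_0^1=a_0^2$. By (18), both radii remain at least $e^{-Cu}$.

Extend $f$ smoothly to $D$, making it very negative outside thin shells around the two balls. We can thus make the contribution of $D\setminus(B_1\cup B_2)$ to $U_0$ less than $e^{-u^2}$. Then $H_0(\alpha)\le(1-\alpha)a_0^1+\alpha a_0^2+e^{-u^2}$ for all $\alpha$. By Property 1 and continuity, there is a non-empty open set of initial observations on which
$$\sup_D|m_0-f|\le e^{-u^2},\qquad S_0=e^{-u^2/2+O(u)},\qquad V_0\le S_0+3e^{-u^2}.$$

Let $E$ be the corresponding event, and work on $E$ conditionally on $\mathscr A_0$. Take $\varepsilon_*=e^{-u^2}$. The sequence $V_n/\prod_{l<n}(1+\varepsilon_l)$ is a supermartingale. So for every bounded stopping time $\sigma$,
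$$\mathbb EV_\sigma\le S_0+Ce^{-u^2}.\tag{19}$$

*Step 2: three estimates.* Let $\tau=\inf\{n:\operatorname{Var}_nG<3/2\}$, so that $\tau-1$ is a stopping time. Fix an integer $N$. For $n<\tau$, each $W_i$ has conditional standard deviation at least $\sqrt{3/2}-1$. By (1), $X_n$ then avoids two disjoint balls $B(y_i,b)$ of fixed radius. Call $i$ *free* at time $n$ if $X_n$ avoids $B(y_i,b)$. In that case, (1) gives $\operatorname{Var}_nW_i\ge\omega$ for a constant $\omega\in(0,1]$.

**(a)** *Let $\sigma$ be a bounded stopping time. Where $i$ is free at time $\sigma$, we have $V_\sigma\ge2a_\sigma^i-R_\sigma^i$, for some $R_\sigma^i\ge0$ of negligible mean.*

Let $\delta=e^{-\omega u^2/8}$. Apply Property 1 with $\alpha=\delta$ if $i=1$, and with $\alpha=1-\delta$ if $i=2$. On $B_i$,
$$h_\alpha(p_\sigma)=(1-\delta)q_\sigma-(q_\sigma-\delta)_+\ge q_\sigma-\delta q_\sigma-q_\sigma^2/\delta.$$
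Where $i$ is free, the Chernoff bound with parameter $\bar u/2$ gives
$$(\pi_\sigma^i)^2\le e^{-\bar u^2-\omega\bar u^2/4}\,\mathbb E_\sigma e^{\bar uW_i}.$$
The right side has mean $e^{-\bar u^2/2-\omega\bar u^2/4}$. With (18), this proves (a).

**(b)** *The mean of $\min(a_\tau^1,a_\tau^2)\mathbb 1_{\tau\le N}$ is negligible.*

The Chernoff bound with parameter $\bar u$ and the parallelogram identity give
$$\sqrt{\pi_\tau^1\pi_\tau^2}\le\exp\Big(-\bar u^2+\frac{\bar u^2}8\operatorname{Var}_\tau G\Big)\,\mathbb E_\tau e^{\bar u(W_1+W_2)/2}.$$
The integral of the right side over $\{\tau\le N\}$ is at most $e^{-9\bar u^2/16}$. Now apply (18).

**(c)** *There is a deterministic $\gamma\in[e^{-Cu^{3/2}},1]$ such that, on $\{\tau\le N\}$, we have $V_\tau\ge\gamma(a_\tau^i-\tilde R^i)$ for $i=1,2$, where $\tilde R^i\ge0$ has mean $o(S_0)$ as $u\to\infty$.*

By the Jensen and Markov inequalities, the event that $\mathbb E_\tau\Lambda>C_1u$ or $\mathbb E_\tau W_i>2u-1$ has probability $O(e^{-u^2})$. We include its indicator in $\tilde R^i$. Off this event, the function $M=\iota_i(m_\tau-T)$ is negative on $\partial B_i$, and
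$$|M(w)-M(w')|\le e^{Cu}|w-w'|^\beta+2e^{-u^2}\qquad(w,w'\in B_i).$$

Put $t=e^{-u^{3/2}}$. If $M<0$ on $B_i\setminus B(x_\tau,t)$, then (18) gives
$$V_\tau\ge U_\tau\ge a_\tau^i-Ct^d\big(\pi_\tau^i+\mathbb P_\tau(L)\big).$$
The subtracted term has mean $o(S_0)$, and we also include it in $\tilde R^i$.

Otherwise, start at a point of $B_i\setminus B(x_\tau,t)$ where $M\ge0$, and move straight away from $x_\tau$. We meet a zero $w_0$ of $M$ before leaving $B_i$. Put $t'=t^{(\nu+1)/\beta}$. On $B_i\cap B(w_0,t')$, the distance to $X_\tau$ is at least $t/2$, so $|M|\le ct^\nu\le s_\tau$ by (1). Therefore $V_\tau\ge U_\tau\ge c\,(t')^d=:\gamma$. Since $a_\tau^i\le1$, this proves (c).

*Step 3: conclusion.* Take $\sigma=(\tau-1)\wedge N$. Both indices are free at time $\sigma$, so (a) gives
$$V_\sigma\ge S_\sigma+|a_\sigma^1-a_\sigma^2|-R_\sigma^1-R_\sigma^2.\tag{20}$$
By (19), $\mathbb E|a_\sigma^1-a_\sigma^2|$ is negligible.

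On $\{\tau\le N\}$, at least one index is still free at time $\tau$. Let $j$ be the smallest such index and $i$ the other one. Both this event and $j$ are $\mathscr A_\sigma$-measurable. The larger of $2a_\tau^j$ and $\gamma a_\tau^i$ is their sum minus the smaller one, so (a) and (c) give
$$V_\tau\ge2a_\tau^j+\gamma a_\tau^i-2\min(a_\tau^1,a_\tau^2)-R_{\tau\wedge N}^j-\gamma\tilde R^i.$$
When taking expectations, optional stopping lets us replace the first two terms by
$$2a_\sigma^j+\gamma a_\sigma^i\ge(1+\gamma/2)S_\sigma-|a_\sigma^1-a_\sigma^2|.$$
Using (b), and (20) on $\{\tau>N\}$, we obtain
$$\mathbb EV_{\tau\wedge N}\ge S_0+\frac\gamma2\,\mathbb E[S_\sigma\mathbb 1_{\tau\le N}]-\gamma\,o(S_0).$$
Here we used that every negligible quantity is $\gamma\,o(S_0)$. Comparison with (19) shows that $\mathbb E[S_\sigma\mathbb 1_{\tau\le N}]=o(S_0)$. By (20) again,
$$\mathbb EV_N\ge\mathbb E[V_\sigma\mathbb 1_{\tau>N}]\ge(1-o(1))S_0\ge(1-o(1))V_0,$$
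uniformly in $N$. It remains to take $u$ large. ∎

## 5 Application to a consistent adaptive design

Property 1 suggests a remedy: when the threshold is frozen, the two kinds of error should carry the weights $\alpha_n$ and $1-\alpha_n$. With $Q'=\{p_{n+1}\ge\alpha_n\}$,
$$J_n^{\rm w}(x)=2\alpha_n\,\mathbb E_{n,x}\mu(Q'\setminus\Gamma)+2(1-\alpha_n)\,\mathbb E_{n,x}\mu(\Gamma\setminus Q').$$
Both terms are given by the bivariate normal formulae of [2, Propositions 2 and 3], so $J_n^{\rm w}$ is as easy to compute as $J_n$. By concavity of $h_{\alpha_n}$, we have $J_n^{\rm w}\le V_n$ everywhere.

**Theorem 3.** *Let $\xi$ be centred, and let $T\in\mathbb R$ and $X_0$ be arbitrary. Suppose that for all $n$,*
$$V_n-J_n^{\rm w}(x_{n+1})\ge\tfrac12\sup_{x\in D}\big(V_n-J_n^{\rm w}(x)\big).$$
*Then $V_n\to0$ almost surely. Moreover, there is $C$, depending only on $k$ and $d$, such that for $0<\varepsilon\le1/2$,*
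$$\mathbb E\mu(Q_n\Delta\Gamma)\le\varepsilon\,\mathbb E\mu(\Gamma)\quad\text{whenever}\quad n\ge\big((1+|T|)/\varepsilon\big)^C.$$

*Proof.* We bound the gain of each step from below, and the total gain from above by mutual information. The second device is familiar from bandit problems [10].

Put $\bar T=1+|T|$, $P=\Psi(|T|)\le\mathbb E\mu(\Gamma)$ and $L=C_2\bar T/\varepsilon$, with $C_2$ large. At step $j$, write $\alpha=\alpha_j$, $h=h_\alpha$ and
$$G_j(x)=\tfrac12\big(V_j-J_j^{\rm w}(x)\big)=\int\big(h(p_j)-\mathbb E_{j,x}h(p_{j+1})\big)\,d\mu.$$
The integrand is nonnegative.

Call $w$ *good* if $s_j(w)\ge L^{-2}$ and $h(p_j(w))\ge e^{-L^2/8}$. At such a point, $z=z_j(w)$ satisfies $|z|\le L/2$. Write $p=\Psi(z)$. If $|x-w|\le r:=cL^{-4/\beta}$, then (1) gives $\theta:=\sqrt{1-\rho(w)^2}\le c'L^{-2}$, where $c'$ is small when $c$ is.

The standardized value of $\xi(w)$ is $Y=\rho(w)Z+\theta Z'$, with $Z'$ standard normal and independent of $Z$. The quantity $\mathbb E_{j,x}h(p_{j+1}(w))$ is the least risk in deciding from $Z$ whether $Y\ge z$, when a false positive costs $\alpha$ and a false negative costs $1-\alpha$.

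If $\alpha\le1/2$, decide positively when $\rho(w)Z\ge z-\theta L$. Otherwise use the cutoff $z+\theta L$. When $|Z'|\le L$, only the cheaper error can occur, and only if $|Y-z|\le2\theta L$. Therefore
$$\mathbb E_{j,x}h(p_{j+1}(w))\le2\Psi(L)+C\theta L^2\min(\alpha,1-\alpha)\min(p,1-p)\le h(p)/2.$$
Averaging over $x\in D$ gives
$$G_j(x_{j+1})\ge cr^d\int_{\rm good}h(p_j)\,d\mu.\tag{21}$$

Next we bound the contribution of the other points. If $\xi(w)$ and $m_j(w)$ lie on opposite sides of $T$, then $|\xi(w)-T|\le|\xi(w)-m_j(w)|$. Hence, at every $w$,
$$\mathbb E\big[\min(p_j,1-p_j)\mathbb 1_{s_j<L^{-2}}\big]\le\mathbb P(|\xi(w)-T|\le1/L)+2\Psi(L)\le C\bar TP/L+2\Psi(L).\tag{22}$$
For large $C_2$, the points that are not good thus contribute at most $\varepsilon P/8$ to $\mathbb EH_j(\alpha_j)=\mathbb EV_j/2$.

The sequence $U_j$ is a supermartingale, so Property 1 gives $\mathbb EV_j\ge\mathbb EV_n/2$ for $j\le n$. If $\mathbb EV_n>\varepsilon P$, then (21) implies
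$$\sum_{j<n}\mathbb EG_j(x_{j+1})\ge c\,n\,r^d\varepsilon P.\tag{23}$$

For the upper bound, let $I_j(w)$ be the mutual information between $\mathbb 1_\Gamma(w)$ and $\xi(x_{j+1})$ under $\mathbb P_j$. Pinsker's inequality gives
$$\mathbb E_j|p_{j+1}-p_j|\le\sqrt{2\min(p_j,1-p_j)\,I_j}.$$
The sum $\sum_j\mathbb EI_j(w)$ is at most the prior entropy of $\mathbb 1_\Gamma(w)$, which is at most $C\bar T^2P$. Also, $\mathbb EU_j\le P$ and $h$ is 1-Lipschitz. By the Cauchy–Schwarz inequality, the left side of (23) is at most $C\bar TP\sqrt n$.

So $\mathbb EV_n>\varepsilon P$ forces $\sqrt n\le C\bar T/(\varepsilon r^d)$, which is the stated polynomial bound. Finally, the nonnegative supermartingale $U_n$ tends to zero in mean, hence almost surely, and $V_n\le2U_n$. ∎

By (1), (22) and Property 1, a regular grid of size polynomial in $(1+|T|)/\varepsilon$ also achieves relative error $\varepsilon$. In the setting of Theorem 1, the Vorob'ev criterion is therefore outperformed by space-filling designs at high thresholds, in every dimension.

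## 6 Conclusion

Minimizing the expected Vorob'ev deviation need not drive it to zero, even under a correctly specified Matérn model. With a frozen Vorob'ev threshold, a centred process and an initial design not contained in a hyperplane, the strategy typically misses a high level set forever when $d\ge3$. It misses it over any budget polynomial in $T$ when $d\le2$. With an updated threshold, suitable prior means lead to inconsistency in every dimension. The fault lies in the sampling criteria: by Property 1, the Vorob'ev expectation is always within a factor two of the best estimator for the same design. For centred processes, weighting the two errors by $\alpha_n$ and $1-\alpha_n$ restores consistency.

Several cases remain open. We have not determined whether the frozen criterion is eventually consistent for $d\le2$. For $\nu\ge1$, our negative results do not cover a strategy that must choose a new point even when every new point raises the criterion beyond the tolerances. Batch evaluations, noisy observations and estimated covariance parameters are not treated.

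## References

1. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer (2007)
2. Azzimonti, D., Ginsbourger, D., Chevalier, C., Bect, J., Richet, Y.: Adaptive design of experiments for conservative estimation of excursion sets. Technometrics **63**(1), 13–26 (2021). arXiv:1611.07256
3. Bect, J., Bachoc, F., Ginsbourger, D.: A supermartingale approach to Gaussian process based sequential design of experiments. Bernoulli **25**(4A), 2883–2919 (2019)
4. Bect, J., Ginsbourger, D., Li, L., Picheny, V., Vazquez, E.: Sequential design of computer experiments for the estimation of a probability of failure. Statistics and Computing **22**(3), 773–793 (2012)
5. Chevalier, C.: Fast uncertainty reduction strategies relying on Gaussian process models. Ph.D. thesis, University of Bern (2013)
6. Chevalier, C., Ginsbourger, D., Bect, J., Molchanov, I.: Estimating and quantifying uncertainties on level sets using the Vorob'ev expectation and deviation with Gaussian process models. In: mODa 10 – Advances in Model-Oriented Design and Analysis, pp. 35–43. Springer (2013)
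7. Chevalier, C., Azzimonti, D., Ginsbourger, D., Picheny, V.: KrigInv: Kriging-Based Inversion for Deterministic and Noisy Computer Experiments (2022). R package version 1.4.2
8. Duhamel, C., Helbert, C., Munoz Zuniga, M., Prieur, C., Sinoquet, D.: A SUR version of the Bichon criterion for excursion set estimation. Statistics and Computing **33** (2023)
9. Molchanov, I.: Theory of Random Sets. Springer (2005)
10. Russo, D., Van Roy, B.: An information-theoretic analysis of Thompson sampling. Journal of Machine Learning Research **17**(68), 1–30 (2016)
11. Stange, P., Ginsbourger, D.: Consistency of some sequential experimental design strategies for excursion set estimation based on vector-valued Gaussian processes (2023). arXiv:2310.07315
12. Wendland, H.: Scattered Data Approximation. Cambridge University Press (2005)
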